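# A short proof of the representation theorem for acceptance preorders

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fargier and Prade stated that every acceptance preorder on the subsets of a finite set is the intersection of a family of complete acceptance preorders. Their proof sketch adds one comparison at a time and relies on the consistency of a closure operation. This paper gives a short, self-contained proof in which each complete preorder is defined by a single formula. The complete preorders keep every strict comparison of the original relation and have exactly its equivalences. Overlapping events and null events are covered, and additivity is not assumed.

## 1. INTRODUCTION

An agent who compares events by confidence may be unable to rank some of them. Such partial knowledge is commonly read as a family of complete rankings, and for arbitrary preorders this reading is always available (Szpilrajn 1930; Dushnik, Miller 1941). The matter is less clear when the beliefs accepted in each context must be deductively closed, since a complete ranking can lose this property. Two questions arise:

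- can a partial relation with deductively closed beliefs be completed without losing the closure?
- can the completion settle a given undecided comparison in either direction?

Dubois, Fargier and Prade (1998), hereafter DFP, answer both positively in their representation theorem (their Theorem 2). Their sketch orients an incomparable pair, closes the relation under transitivity and the acceptance axiom, and repeats. The difficulty lies in showing that the closure never produces a contradiction, which the sketch asserts without giving the argument. The proof below needs no closure, and no representation theorem for nonmonotonic inference. It lists the states in a suitable order and writes down the completion directly.

The other closely related results concern strict comparisons between *disjoint* events. Friedman and Halpern (1996) connect these comparisons with the preferential inference of Kraus, Lehmann and Magidor (1990), and Benferhat, Dubois and Prade (1997) describe that inference by linear possibility orders. Dubois, Fargier and Prade (2004) recover the accepted beliefs from a family of possibility rankings, according to the abstract of that paper. As DFP point out, such comparisons do not determine the preorder: they lose information about overlapping events, and they do not separate equivalence from incomparability. We know of no earlier complete proof for the whole preorder.

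Some ingredients are classical. Listing states by repeatedly removing an undominated one underlies the decomposition of choice functions (Aizerman, Malishevski 1981) and of convex geometries (Edelman, Jamison 1985); see Marti (2020) for the link between convex geometries and conditional logic. A similar peeling of defaults appears in Pearl (1990). Proposition 1 below is the kernel argument of Dubois and Prade (1995), and the binary score used to break ties is a standard way of linearizing a preorder. What we add is a rank, defined from the list *and the preorder*, that deals with overlapping and equivalent events at once.

Section 2 fixes the definitions. Section 3 proves two elementary facts. Section 4 proves the representation theorem and draws some consequences. Section 5, which is independent of Sections 3 and 4, verifies the other theorem of DFP, on preferential inference.

## 2. BACKGROUND

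### 2.1 ACCEPTANCE PREORDERS

Let $S$ be a finite set of $n$ states, whose subsets are called events. Given a relation $\geq$ on events, write $X>Y$ if $X\geq Y$ holds and $Y\geq X$ fails, and $X\equiv Y$ if both hold. Two events are *comparable* if at least one of $X\geq Y$ and $Y\geq X$ holds. The relation is *complete* if any two events are comparable.

**Definition 1** (DFP). *A relation $\geq$ is an acceptance preorder if it satisfies:*

- *T: $X\geq Y$ and $Y\geq Z$ imply $X\geq Z$;*
- *MI: $Y\subseteq X$ implies $X\geq Y$;*
- *Ac: for pairwise disjoint $P,Q,R$, if $P\cup Q>R$ and $P\cup R>Q$, then $P>Q\cup R$.*

By MI, the relation is reflexive and $\emptyset>X$ never holds.

### 2.2 COMPLETIONS

**Definition 2.** *A completion of a preorder $\geq$ is a complete preorder $\geq'$ such that, for all events $X,Y$,*
$$X>Y\ \Rightarrow\ X>'Y \qquad\text{and}\qquad X\equiv Y\ \Leftrightarrow\ X\equiv' Y .$$

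Thus a completion coincides with $\geq$ on comparable pairs and orders every other pair strictly. In the terminology of DFP, it agrees with $\geq$ and is maximally discriminant.

A completion inherits MI, but not necessarily Ac. For instance, set inclusion on the subsets of $\{a,b,c\}$ is an acceptance preorder. Ordering these events by cardinality, with ties broken arbitrarily, gives a completion. In it $\{a,b\}>'\{c\}$ and $\{a,c\}>'\{b\}$, yet $\{b,c\}>'\{a\}$.

## 3. NEGLIGIBLE STATES AND RANKS

Let $\geq$ be an acceptance preorder. Call a state $s\in U$ *negligible in $U$* if $U\setminus\{s\}>\{s\}$.

**Proposition 1.** *If $\emptyset\neq N\subseteq U$ and every state of $N$ is negligible in $U$, then $U\setminus N>N$.*

**Proof.** We use induction on $|N|$. For a singleton this is the definition. Otherwise pick $s\in N$ and apply Ac to $P=U\setminus N$, $Q=\{s\}$ and $R=N\setminus\{s\}$. Its premises are $U\setminus R>R$, which holds by induction, and $U\setminus\{s\}>\{s\}$. ∎

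Since $\emptyset>U$ is impossible, every nonempty $U$ contains a state that is not negligible in $U$. We can therefore list the states as follows. Start from $T_1=S$. For $i=1,\dots,n$, choose a state $s_i\in T_i$ that is not negligible in $T_i$, and put $T_{i+1}=T_i\setminus\{s_i\}$. Call any such list *admissible*. Then $T_i=\{s_i,\dots,s_n\}$, and the condition on $s_i$ reads
$$T_{i+1}\geq\{s_i\}\ \Rightarrow\ \{s_i\}\geq T_{i+1}. \tag{1}$$

Given an admissible list, define the *rank* of an event by
$$r(X)=\min\{\,i : X\geq\{s_i\}\,\},$$
with $r(X)=n+1$ if there is no such $i$. By T and MI,
$$X\geq Y\ \Rightarrow\ r(X)\leq r(Y), \qquad\qquad s_i\in X\ \Rightarrow\ r(X)\leq i. \tag{2}$$

**Proposition 2.** *If $X,Y\subseteq T_j$ and $X\geq Y$ fails, then $r(X)\geq j$.*

**Proof.** Suppose that $i=r(X)<j$. Then $X,Y\subseteq T_{i+1}$, so $T_{i+1}\geq X\geq\{s_i\}$. By (1), $X\geq\{s_i\}\geq T_{i+1}\geq Y$, a contradiction. ∎

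## 4. REPRESENTATION BY COMPLETE PREORDERS

### 4.1 THE THEOREM

**Theorem 1.** *Let $\geq$ be an acceptance preorder on the subsets of a finite set, and let $F$ be the family of those completions of $\geq$ that are acceptance preorders. Whenever $A\geq B$ fails, some $\geq'$ in $F$ satisfies $B>'A$. Consequently $F$ is nonempty and, for all events $A,B$,*
$$A\geq B\iff A\geq' B\ \text{ for every }\geq'\text{ in }F .$$

**Proof.** Suppose that $A\geq B$ fails. In particular $B\neq\emptyset$. Build an admissible list, choosing $s_i$ outside $A\setminus B$ whenever possible, and let $r$ be its rank function. Enumerate all events as $E_1,\dots,E_m$ with $E_1=B$, and put
$$g(X)=\sum_{\ell\,:\,X\geq E_\ell}2^{-\ell},\qquad\qquad f(X)=g(X)-r(X).$$
Define $X\geq' Y$ to mean $f(X)\geq f(Y)$. Since $0\leq g<1$, an event of smaller rank has a larger value of $f$.

*The relation $\geq'$ is a completion.* If $X\geq Y$, then $g(X)\geq g(Y)$ and $r(X)\leq r(Y)$, so $f(X)\geq f(Y)$. If $f(X)=f(Y)$, then $g(X)=g(Y)$, because ranks are integers. By uniqueness of finite binary expansions, $X$ and $Y$ then lie above the same events, so $X\equiv Y$. These two implications give Definition 2.

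*It satisfies $B>'A$.* Let $s_k$ be the first state of the list that lies in $A\cup B$, so that $A,B\subseteq T_k$. Suppose that $s_k\in A\setminus B$. By the rule for choosing $s_k$, every state of $N=T_k\setminus(A\setminus B)$ is negligible in $T_k$. Since $N\supseteq B\neq\emptyset$, Proposition 1 gives $A\geq A\setminus B>N\geq B$, a contradiction.

Hence $s_k\in B$, and (2) and Proposition 2 give $r(B)\leq k\leq r(A)$. Also $g(B)\geq 1/2>g(A)$, because $E_1=B$. So $f(B)>f(A)$.

*It satisfies Ac.* Let $P,Q,R$ be pairwise disjoint, with $P\cup Q>'R$ and $P\cup R>'Q$. Their union $U$ is nonempty; let $s_j$ be its first state. Whenever $U$ is split into two parts, one part contains $s_j$ and the other is included in $T_{j+1}$.

- Suppose that $T_{j+1}\geq\{s_j\}$. Then $\{s_j\}\geq T_{j+1}$ by (1), so the two parts of any split of $U$ are comparable for $\geq$. As $\geq'$ coincides with $\geq$ on comparable pairs, $P\cup Q>R$ and $P\cup R>Q$. By Ac, $P>Q\cup R$, and hence $P>'Q\cup R$.

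- Suppose that $T_{j+1}\geq\{s_j\}$ fails. Then $r(T_{j+1})\neq j$, and Proposition 2 with $X=T_{j+1}$, $Y=\{s_j\}$ gives $r(T_{j+1})>j$. By (2), in any split of $U$ the part containing $s_j$ has the smaller rank, hence the larger value of $f$. The two premises therefore exclude $s_j\in R$ and $s_j\in Q$. So $s_j\in P$, and $P>'Q\cup R$.

This proves the first assertion. The displayed equivalence follows, since every completion contains $\geq$. Finally, $F$ is nonempty: if no comparison $A\geq B$ fails, then $\geq$ itself belongs to $F$. ∎

### 4.2 CONSEQUENCES

The consistency claim in the sketch of DFP now follows. If $A$ and $B$ are incomparable, the constraint $B>A$ and all the original comparisons hold in the acceptance preorder $\geq'$. So does everything derived from them by transitivity and Ac, and no contradiction can arise.

All members of $F$ have the same equivalences. Theorem 1 is therefore the exact converse of the following observation (DFP, Proposition 7).

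**Proposition 3.** *The intersection of a nonempty family of complete acceptance preorders with the same equivalences is an acceptance preorder.*

**Proof.** T and MI pass to intersections. Since the members have the same equivalences, a comparison is strict in the intersection if and only if it is strict in every member. So Ac passes to the intersection too. ∎

The finiteness assumption can be removed by a standard argument.

**Proposition 4.** *The conclusions of Theorem 1 hold for an acceptance preorder on any algebra of subsets of a possibly infinite set.*

**Proof.** Suppose that $A\geq B$ fails, and take a propositional variable for each statement $X\geq'Y$. The requirements that $\geq'$ be a completion, satisfy Ac and have $B>'A$ form a set of propositional formulas. Any finitely many of them involve only events of a finite subalgebra containing $A$ and $B$. This subalgebra is isomorphic to the power set of its set of atoms, so these formulas are satisfiable by Theorem 1. By propositional compactness, the whole set is satisfiable. The remaining assertions follow as before. ∎

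## 5. PREFERENTIAL INFERENCE

For completeness we also prove Theorem 1 of DFP, whose substance goes back to Friedman and Halpern (1996). Write $A\vdash B$ for $A\cap B>A\setminus B$. All the rules with two premises follow from one application of Ac, which amounts to the quasi-conjunction rule of Adams (1975).

**Theorem 2.** *For every acceptance preorder, $\emptyset>A$ never holds, and $\vdash$ satisfies:*

- *RW: $A\vdash B$ and $B\subseteq C$ imply $A\vdash C$;*
- *CAND: $A\vdash B$ and $A\vdash C$ imply $A\vdash B\cap C$;*
- *CM: $A\vdash B$ and $A\vdash C$ imply $A\cap B\vdash C$;*
- *CUT: $A\vdash B$ and $A\cap B\vdash C$ imply $A\vdash C$;*
- *OR: $A\vdash C$ and $B\vdash C$ imply $A\cup B\vdash C$.*

*If $A>\emptyset$ for every nonempty $A$, then also $A\vdash A$ for every nonempty $A$. In that case system P holds, except for reflexivity at the empty event.*

**Proof.** The first claim follows from MI, and $A\vdash A$ just means $A>\emptyset$. By T and MI, a strict comparison survives enlarging its left side or shrinking its right side. Call this *weakening*. It gives RW.

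Suppose that $A\vdash B$ and $A'\vdash B'$. Put $U=A\cup A'$, $Q=A\setminus B$, $R=(A'\setminus B')\setminus Q$ and $N=Q\cup R$. Weakening gives $U\setminus Q>Q$ and $U\setminus R>R$. So Ac, with $P=U\setminus N$, yields
$$U\setminus N>N,\qquad\text{where } N=(A\setminus B)\cup(A'\setminus B').$$
For the premises of OR, this is the required conclusion. For the premises of CAND, CM or CUT, it reads $A\cap B\cap C>A\setminus(B\cap C)$. This is the conclusion of CAND, and it weakens to those of CM and CUT. ∎

## 6. SUMMARY AND CONCLUSIONS

Over a finite set of states, the representation theorem rests on one observation about an admissible list. If $\{s_j\}$ is comparable with the set of later states, then all splits of a context whose first state is $s_j$ are already decided, and no completion can violate Ac there. If it is not, the rank places $\{s_j\}$ above that set, and Ac holds because a single state decides every split. Postponing the states of $A\setminus B$ in the list leaves room to put $B$ above $A$, and all remaining comparisons can be settled by any completion that does so.

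## References

E. W. Adams (1975). *The Logic of Conditionals*. Reidel, Dordrecht.

M. A. Aizerman, A. V. Malishevski (1981). General theory of best variants choice: some aspects. *IEEE Transactions on Automatic Control*, 26, 1030–1041.

S. Benferhat, D. Dubois, H. Prade (1997). Possibilistic and standard probabilistic semantics of conditional knowledge. *Proc. AAAI-97*, 70–75.

D. Dubois, H. Fargier, H. Prade (1998). Comparative uncertainty, belief functions and accepted beliefs. *Proc. 14th Conf. on Uncertainty in Artificial Intelligence*. arXiv:1301.7371.

D. Dubois, H. Fargier, H. Prade (2004). Ordinal and probabilistic representations of acceptance. *Journal of Artificial Intelligence Research*, 22, 23–56.

D. Dubois, H. Prade (1995). Numerical representations of acceptance. *Proc. 11th Conf. on Uncertainty in Artificial Intelligence*, 149–156. arXiv:1302.4944.

B. Dushnik, E. W. Miller (1941). Partially ordered sets. *American Journal of Mathematics*, 63, 600–610.

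P. H. Edelman, R. E. Jamison (1985). The theory of convex geometries. *Geometriae Dedicata*, 19, 247–270.

N. Friedman, J. Y. Halpern (1996). Plausibility measures and default reasoning. *Proc. AAAI-96*, 1297–1304. Full version: arXiv:cs/9808007.

S. Kraus, D. Lehmann, M. Magidor (1990). Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44, 167–207.

J. Marti (2020). Conditional logic is complete for convexity in the plane. arXiv:2006.00604.

J. Pearl (1990). System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. *Proc. 3rd Conf. on Theoretical Aspects of Reasoning about Knowledge*, 121–135.

E. Szpilrajn (1930). Sur l'extension de l'ordre partiel. *Fundamenta Mathematicae*, 16, 386–389.
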